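# TabMeZO: Untruncated Zeroth-Order Adam Without Storing or Replaying the Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order Adam uses two moment vectors as large as the model. AdaMeZO avoids storing them by truncating them to $h$ steps and regenerating $h$ perturbations per update. We ask whether one must choose between storage and replay, and show that for sufficiently large models one need not. Our method, TabMeZO, gives each of the $d$ coordinates a fixed random key. One lookup in a shared table returns that coordinate's weight, moments and next perturbation. For every objective and every finite-precision coordinate-wise optimizer, the joint law of all loss feedback, the final weights and the final moments is reproduced within $\varepsilon$ in total variation. The number of table entries is independent of $d$, and polynomial in the step budget, $1/\varepsilon$ and the numbers of representable values. Under a Hessian trace bound, a version for real-arithmetic Adam has no dependence on number formats. We also prove a lower bound, linear in the effective horizon, for replay schemes with independent perturbations. The results are asymptotic, and our tables are too large for current fine-tuning runs.

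## 1 Introduction

**Table 1.** Ways to obtain Adam's moments in a zeroth-order run of $T$ steps. Time excludes forward passes. Number formats and $\varepsilon$ are fixed.

| | Extra memory | Time per step | Relation to zeroth-order Adam |
|---|---|---|---|
| Stored moments | $\Theta(d)$ | $O(d)$ | identical |
| AdaMeZO | $O(h)$ and one block | $O(hd)$ | truncated unless $h=T$ |
| Table of all histories | $e^{\Theta(T)}$ | reads $\Theta(Td)$ random bits | identical |
| Scalar second moment | $O(1)$ | $O(d)$ | different optimizer |
| **TabMeZO** | $\mathrm{poly}(T,\log d)$ | $O(d)+\mathrm{poly}(T,\log d)$ | within $\varepsilon$ in total variation |

MeZO (Malladi et al., 2023) fine-tunes a language model in roughly the memory needed for inference. It uses only forward passes, and regenerates each perturbation with a pseudo-random number generator (PRNG). Storing Adam's moments (Kingma & Ba, 2015) would give up much of this saving.

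AdaMeZO (Cai et al., 2026) rebuilds the moments, block by block, from the last $h$ seeds. Its work grows with $h$, so the moments must forget quickly. Its authors list the resulting small $\beta_2$ as a limitation, and trace most of their run-time overhead to accumulating regenerated gradients.

This suggests a question: *can the PRNG be used so that untruncated moments are available directly, with neither storage nor replay?* The obstacle is adaptivity. A perturbation must be shown to the objective before its coefficient in the moments is known.

Our answer uses the narrowness of zeroth-order feedback. The objective sees all $d$ coordinates but returns only a few bits, so it cannot detect a careful reuse of randomness across steps. The contributions are the following.

1. We introduce TabMeZO, which recovers a coordinate's whole optimizer state with one table lookup.
2. We bound its error in total variation for arbitrary objectives (Theorem 4.2). The main tool is a dimension-free inequality for shared random rotations (Lemma 4.1).
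3. We extend the guarantee to Adam with Gaussian perturbations and real-valued states, uniformly over $\beta_1,\beta_2\in[0,1)$ (Theorem 4.4).
4. We show that a broad class of schemes with independent perturbations cannot avoid the cost of replay (Theorem 4.6).

## 2 Related Works

### 2.1 Moments in Zeroth-order Optimizers

ZO-AdaMM (Chen et al., 2019) stores full moment vectors. Later methods save memory by changing the optimizer. LOZO-M (Chen et al., 2024) and SubZero+ (Yu et al., 2026) keep moments in low-rank subspaces. Dbouk et al. (2026) argue that the zeroth-order second moment is nearly constant across coordinates, and replace it with a scalar. For first-order methods, Spring et al. (2019) approximate the moments with count-sketches. To our knowledge, no earlier method reproduces the law of untruncated zeroth-order Adam with $O(d)$ work and $o(d)$ extra memory when $d$ is polynomial in $T$.

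### 2.2 Reuse of Randomness

The virtual Brownian tree (Li et al., 2020) evaluates Gaussian partial sums in logarithmic time. It does not allow a coefficient to be chosen after its increment is revealed.

The map in Section 3.2 adapts constructions of Neal (2012) and Murray & Elliott (2012). They update an auxiliary uniform variable reversibly and then shift it modulo one. Neal also drives parallel chains with common shifts, and each chain alone then has the correct law. We add the table representation and a bound on the *joint* law of arbitrarily many chains under adaptive feedback.

Recycling randomness that an observer has forgotten is a theme of space-bounded derandomization (Nisan & Zuckerman, 1996; Raz & Reingold, 1999). Our combination of hypercontractivity with a hybrid argument is modeled on Gavinsky et al. (2007) and Kapralov et al. (2015).

## 3 Methods

We first define the optimizers to be simulated. We then encode a trajectory in a key, and show that the decoding map has a short description.

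### 3.1 Preliminaries

At step $t$, zeroth-order Adam draws a perturbation $\boldsymbol z_t$ and computes

$$p_t=\frac{\mathcal L(\boldsymbol w_{t-1}+\mu\boldsymbol z_t,\mathcal B_t)-\mathcal L(\boldsymbol w_{t-1}-\mu\boldsymbol z_t,\mathcal B_t)}{2\mu}.$$

Let $y_t$ be the finite-precision value of $p_t$. Starting from zero moments, each coordinate is updated by

$$m\gets\beta_1m+(1-\beta_1)y_tz,\qquad v\gets\beta_2v+(1-\beta_2)y_t^2z^2,\qquad w\gets w-\frac{\eta m}{\sqrt{v+\epsilon_0}}.\tag{1}$$

We condition on the sequence of batches throughout.

**Definition 3.1 (Finite-state optimizer).** A finite-state optimizer has:

- a set $\mathcal X$ of $K$ states and a fixed initial vector $\boldsymbol x_0\in\mathcal X^d$;
- a law $q$ on $Q\ge2$ perturbation symbols, whose probabilities are positive multiples of $2^{-\kappa}$;
- at most $2^b$ feedback values, where $b\ge1$;
- update maps $\Phi_t$.

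At step $t$ it draws $\boldsymbol z_t\sim q^{\otimes d}$, receives $y_t\sim O_t(\cdot\mid\boldsymbol x_{t-1},\boldsymbol z_t,y_{1:t-1})$, and sets

$$x_{t,j}=\Phi_t(x_{t-1,j},z_{t,j};y_{1:t}),\qquad j=1,\dots,d.$$

The *objective* is the sequence of probability kernels $O_t$, which is arbitrary. Each state records the initial state from which it came, called its *origin*, and $\Phi_t$ preserves the origin.

For Adam with $s$-bit numbers, take $x=(w_0,w,m,v)$, so $K\le2^{4s}$. Rounding, bias correction, weight decay and schedules are part of $\Phi_t$. Validation scores may be appended to $y_t$.

We model the PRNG as a randomly accessible array of independent fair bits. The initial weights are kept read-only, and all other storage counts as extra memory.

### 3.2 A Fixed Key Can Encode a Whole Trajectory

Given the feedback so far, define masses by $\pi_0(x)=1$ for initial states, $\pi_0(x)=0$ otherwise, and

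$$\pi_t(x')=\sum_{(x,z):\ \Phi_t(x,z;y_{1:t})=x'}\pi_{t-1}(x)q(z).$$

The masses of the states with a given origin sum to one. Let $\Omega_t=\{(x,u):0\le u<\pi_t(x)\}$. Given an angle $\theta\in[0,1)$, step $t$ acts on $(x,u)\in\Omega_{t-1}$ in three moves.

1. **Read.** Divide $[0,\pi_{t-1}(x))$ into consecutive cells of lengths $\pi_{t-1}(x)q(z)$. The cell containing $u$ determines $z$. This move does not use $y_t$.
2. **Pack.** Once $y_t$ is known, take the cells $(x,z)$ that $\Phi_t$ sends to $x'$. Translate them, in a fixed order, so that they tile $[0,\pi_t(x'))$.
3. **Rotate.** Add $\theta\pi_t(x')$ to the position, modulo $\pi_t(x')$.

The result is a bijection $\Omega_{t-1}\to\Omega_t$ made of finitely many translations. In particular, it preserves length.

Coordinate $j$ has a uniform key $V_j\in[0,1)$, which is regenerated when needed and never changes. For a power of two $n$, its *bucket* is $a_j=\lfloor nV_j\rfloor$ and its starting point is $(x_{0,j},\,nV_j-a_j)$. At step $t$, all coordinates in bucket $i$ use the same fresh uniform angle $\theta_{t,i}$.

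### 3.3 Moments Can Be Looked Up Without Replay

For each bucket, the composed map $\Omega_0\to\Omega_t$ is again a piecewise translation. We store one table entry per piece, holding an interval of keys, its current state and its offset.

A step introduces at most $K(Q-1)$ cell boundaries and $K$ wrap-around points. Since the composed map is injective, each of these points splits at most one piece. The number of entries therefore grows additively, and never exceeds

$$M=nKQ(T+1).\tag{2}$$

**Algorithm 1: TabMeZO**

> **Input:** a finite-state optimizer, step budget $T$, bucket count $n$, precision $P$.
>
> Create one entry for each origin and bucket. For $t=1,\dots,T$:
> 1. Split the entries at cell boundaries and label each with its symbol $z$.
> 2. Run the forward passes to obtain $y_t$. When coordinate $j$ is needed, regenerate $V_j$ and look up $(x_{t-1,j},z_{t,j})$.
> 3. Evaluate $\Phi_t$ on all pairs $(x,z)$. Compute $\pi_t$ and the packing offsets.
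> 4. Draw $n$ angles. Pack and rotate all entries, splitting those that wrap around.
>
> **Output:** the table, from which $\boldsymbol x_T$ is read.

Starting positions, angles and the products $\theta\pi_t(x)$ are rounded down to $P$ binary places.

**Remark 3.2.** The perturbations are far from independent across steps, since the $d$ coordinates follow at most $M$ distinct trajectories. We show that this dependence is almost invisible in the feedback and the final model.

## 4 Theory

Write $\mathrm{Ent}(F)=\int F\ln F$ for a density with respect to a uniform probability measure. For a bucket assignment $\boldsymbol a$, write $\theta\circ\boldsymbol a=(\theta_{a_1},\dots,\theta_{a_d})$. On the torus $\mathbb T^d=(\mathbb R/\mathbb Z)^d$, define

$$A_{\boldsymbol a}F(\boldsymbol r)=\mathbb E_\theta F(\boldsymbol r+\theta\circ\boldsymbol a),\qquad\theta\text{ uniform on }\mathbb T^n.$$

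This is the density obtained by rotating each bucket through its own hidden angle.

**Lemma 4.1 (Shared rotations).** *There is an absolute constant $C_0$ such that, for all $d$ and $n$, every density $F$ on $\mathbb T^d$, and a uniformly random assignment $\boldsymbol a$,*

$$\mathbb E_{\boldsymbol a}\|A_{\boldsymbol a}F-1\|_1\le\frac{C_0\,(1+\mathrm{Ent}(F))}{\sqrt n}.$$

The bound does not involve $d$, and this leads to the main result.

**Theorem 4.2 (Simulation for arbitrary objectives).** *Fix a finite-state optimizer and $\varepsilon\in(0,1/2]$. Run TabMeZO with a suitable $n=O(T^2b^2/\varepsilon^2)$ and with*

$$P=\left\lceil T(b+\kappa)+\log_2(12dKQT^2/\varepsilon)\right\rceil .$$

*For every objective, the following hold.*

1. *The law of $(y_{1:T},\boldsymbol x_T)$ is within $\varepsilon$ in total variation of its law under the original optimizer.*
2. *The table has at most $M=O(KQT^3b^2/\varepsilon^2)$ entries. The extra memory is $O(MP)$ words of $O(\log(dMP))$ bits.*
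3. *A step takes $O(d+MP^2)$ expected word operations, apart from the forward passes and $KQ$ evaluations of $\Phi_t$. A pass over the model reads at most $d(\log_2M+5)+MP$ key bits in expectation.*

Consequently, any probabilistic guarantee about the final model of the original optimizer transfers to TabMeZO, with $\varepsilon$ added to its failure probability.

The factor $K$ is exponential in the word length. It can be replaced by a polynomial under a global, two-sided form of the effective-rank condition used for MeZO and AdaMeZO.

**Assumption 4.3 (Bounded Hessian trace).** There is an integer $\Lambda\ge2$ with the following properties.

- Each loss $\mathcal L(\cdot,\mathcal B)$ is $C^2$, and $\|\nabla\mathcal L(\boldsymbol w_0,\mathcal B)\|_2\le\Lambda$.
- For each batch there is $H\succeq0$ with $\operatorname{tr}H\le\Lambda$ and $-H\preceq\nabla^2\mathcal L(\boldsymbol w,\mathcal B)\preceq H$ for all $\boldsymbol w$.
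- The numbers $\eta$, $\mu$, $1/\mu$ and $1/\epsilon_0$ are at most $\Lambda$.
- The feedback $y_t$ is $p_t$ clipped to $[-\Lambda,\Lambda]$ and stochastically rounded, without bias, to an adjacent multiple of $1/\Lambda$.

**Theorem 4.4 (Real arithmetic).** *Under Assumption 4.3, consider (1) in real arithmetic with $\boldsymbol z_t\sim\mathcal N(0,I_d)$ and any $\beta_1,\beta_2\in[0,1)$. Fix an evaluation batch and $\varepsilon\in(0,1/2]$, and put $N=T\Lambda\ln(8dT/\varepsilon)/\varepsilon$.*

*There is an instance of TabMeZO with $N^{O(1)}$ extra memory and $O(d)+N^{O(1)}$ expected operations per step, where the exponents are absolute. It can be coupled with Adam so that, with probability at least $1-\varepsilon$, all feedback values agree and the final evaluation losses differ by at most $\varepsilon$.*

Thus, once $d$ exceeds a fixed power of $T\Lambda/\varepsilon$, untruncated Adam can be simulated with $O(d)$ work per step and $o(d)$ extra memory.

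Finally, we consider schemes that keep the perturbations independent, as AdaMeZO does.

**Definition 4.5 (Independent replay scheme).** Consider one coordinate, scalars $\boldsymbol p\in\{\pm1\}^T$, and a PRNG of independent uniform $\omega$-bit words. A $k$-word scheme computes $z_t$ from $p_{1:t-1}$ and at most $k$ words whose addresses depend only on $t$ and $p_{1:t-1}$. It computes a final estimate $\hat m$ from $\boldsymbol p$ and at most $k$ words whose addresses depend only on $\boldsymbol p$. The computations are otherwise unrestricted.

For each fixed $\boldsymbol p$, the $z_t$ must be independent, with mean zero, variance one, and $\mathbb Ee^{\lambda z_t}\le e^{\lambda^2}$ for all real $\lambda$.

**Theorem 4.6 (Cost of independence).** *Fix $|c_t|\le1$, and let $m=\sum_tc_tp_tz_t$ with $\boldsymbol p$ uniform. Every $k$-word scheme satisfies*

$$\mathbb E(\hat m-m)^2\ge\sum_tc_t^2-4k\,\big(2\omega+\ln(eT)\big).$$

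For AdaMeZO's first moment with $h\le T$, we have $c_t=\beta_1^{T-t}$ on the last $h$ steps. Hence $\sum_tc_t^2=\Theta(\min\{h,(1-\beta_1)^{-1}\})$. If $\omega\ge\ln(eT)$, recovering even half of the variance requires this order of random bits per coordinate. Replaying sign perturbations attains it, up to rounding to whole words.

The proofs are in Appendices A to C.

## 5 Conclusion, Limitations and Future Works

For sufficiently large models, the moments of zeroth-order Adam need not be stored, truncated or replayed. A fixed key per coordinate and a shared table reproduce the feedback and the final model for every objective.

The main limitation is the table size. At $T=10^4$, the factor $T^3$ alone exceeds the parameter counts in AdaMeZO's experiments. We report no experiments and claim no practical speed-up. The best possible dependence on $T$ and $K$ is open.

Theorem 4.2 covers one full checkpoint together with all feedback. It does not cover the joint law of all intermediate weights. Theorem 4.6 does not cover PRNG addresses that depend on previously read words.

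## A Detailed Simulation Analysis

Relative entropy and mutual information are measured in nats.

### A.1 Shared Rotations

We use the hypercontractive inequality of Bonami (1970). For a real function $\varphi$ on the uniform cube $\{0,1\}^d$ with Fourier coefficients $\hat\varphi(S)$, and for $0\le\rho\le1$,

$$\sum_S\rho^{|S|}\hat\varphi(S)^2\le\|\varphi\|_{1+\rho}^2.\tag{3}$$

**Lemma A.1 (Shared bit flips).** *Let $\varphi\le e^L$ be a density on the cube, where $1\le L\le\sqrt n$. Put $B_{\boldsymbol a}\varphi(s)=\mathbb E_\gamma\varphi(s\oplus\gamma\circ\boldsymbol a)$, with $\gamma$ uniform on $\{0,1\}^n$. For an absolute constant $C_1\ge1$,*

$$\mathbb E_{\boldsymbol a}\mathrm{Ent}(B_{\boldsymbol a}\varphi)\le\frac{C_1L}{n}\,\mathrm{Ent}(\varphi).$$

*Proof.* The operator $B_{\boldsymbol a}$ multiplies $\hat\varphi(S)$ by $\mathbb E_\gamma\prod_{j\in S}(-1)^{\gamma_{a_j}}$, which is $0$ or $1$. The average of this multiplier over $\boldsymbol a$ is $\mathbb E\tau^{|S|}$, where $\tau$ is the mean of $n$ independent signs. Odd moments of $\tau$ vanish, and $\mathrm{Ent}(\psi)\le\mathbb E\psi^2-1$ for any density $\psi$. Therefore

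$$\mathbb E_{\boldsymbol a}\mathrm{Ent}(B_{\boldsymbol a}\varphi)\le\mathbb E\,g(|\tau|),\qquad g(\rho):=\sum_{|S|\ge2}\rho^{|S|}\hat\varphi(S)^2 .$$

For $0<\rho\le1$ and $0\le x\le e^L$,

$$x^{1+\rho}-1-(1+\rho)(x-1)\le2\rho e^{\rho L}(x\ln x-x+1).$$

Indeed, both sides and their first derivatives vanish at $x=1$, and their second derivatives are ordered in the same way.

It follows that $\ell=\mathbb E\varphi^{1+\rho}$ satisfies $\ell-1\le2\rho e^{\rho L}\mathrm{Ent}(\varphi)$. Also $1\le\ell\le e^{\rho L}$. By (3),

$$g(\rho)\le\ell^2-1\le4\rho e^{2\rho L}\mathrm{Ent}(\varphi).$$

Take $\rho=\max\{|\tau|,1/L\}$. Since $g$ has nonnegative coefficients and no term of degree below two,

$$g(|\tau|)\le(\tau/\rho)^2g(\rho)\le4e^2L\,\tau^2e^{2L|\tau|}\,\mathrm{Ent}(\varphi).$$

Finally, $\mathbb E\tau^4\le3/n^2$ and $\mathbb Ee^{4L|\tau|}\le2e^{8L^2/n}\le2e^8$. The Cauchy–Schwarz inequality gives $\mathbb E[\tau^2e^{2L|\tau|}]\le\sqrt6\,e^4/n$. ∎

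*Proof of Lemma 4.1.* We treat bounded densities, then indicators, then the general case.

**Bounded densities.** Suppose $1/2\le F\le e^L/2$ with $1\le L\le\sqrt n$. Let $E_i$ average over all shifts in $(2^{-i}\mathbb Z/\mathbb Z)^d$, and put $F_i=E_iF$. Then $F_0=F$. Also $F_i\to1$ in $L^1$, by Riemann sums for continuous functions and by approximation in general. The $F_i$ are uniformly bounded, so

$$0\le\mathrm{Ent}(A_{\boldsymbol a}F_i)\le\mathrm{Ent}(F_i)\to0.$$

Each $E_i$ is a conditional expectation, so $\mathrm{Ent}(G)-\mathrm{Ent}(E_iG)=\mathrm{KL}(G\|E_iG)$. It also commutes with $A_{\boldsymbol a}$. Telescoping gives

$$\mathrm{Ent}(F)=\sum_{i\ge1}\mathrm{KL}(F_{i-1}\|F_i),\qquad\mathrm{Ent}(A_{\boldsymbol a}F)=\sum_{i\ge1}\mathrm{KL}(A_{\boldsymbol a}F_{i-1}\|A_{\boldsymbol a}F_i).\tag{4}$$

Fix $i$ and define $G(\boldsymbol r)=\mathbb E_\gamma F_{i-1}(\boldsymbol r+2^{-i}\gamma\circ\boldsymbol a)$. Uniform angles absorb this extra shift, so $A_{\boldsymbol a}G=A_{\boldsymbol a}F_{i-1}$. By data processing,

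$$\mathrm{KL}(A_{\boldsymbol a}F_{i-1}\|A_{\boldsymbol a}F_i)\le\mathrm{KL}(G\|F_i).$$

For each $\boldsymbol r$, the function $\varphi_{\boldsymbol r}(s)=F_{i-1}(\boldsymbol r+2^{-i}s)/F_i(\boldsymbol r)$ is a density on the cube, bounded by $e^L$. Since $F_{i-1}$ has period $2^{1-i}$ in each coordinate, shifts by $2^{-i}$ act on it as bit flips. Averaging the integrands over these shifts gives

$$\mathrm{KL}(F_{i-1}\|F_i)=\int F_i(\boldsymbol r)\,\mathrm{Ent}(\varphi_{\boldsymbol r})\,d\boldsymbol r,\qquad\mathrm{KL}(G\|F_i)=\int F_i(\boldsymbol r)\,\mathrm{Ent}(B_{\boldsymbol a}\varphi_{\boldsymbol r})\,d\boldsymbol r.$$

Lemma A.1 and (4) now yield

$$\mathbb E_{\boldsymbol a}\mathrm{Ent}(A_{\boldsymbol a}F)\le\frac{C_1L}{n}\mathrm{Ent}(F)\le\frac{C_1L^2}{n}.$$

By the inequalities of Pinsker and Jensen, $\mathbb E_{\boldsymbol a}\|A_{\boldsymbol a}F-1\|_1\le L\sqrt{2C_1/n}$.

**Indicators.** Let $S$ have measure $\alpha>0$. Apply the last bound to $(1+\mathbf 1_S/\alpha)/2$ with $L=\ln(e/\alpha)$. This gives

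$$\mathbb E_{\boldsymbol a}\|A_{\boldsymbol a}\mathbf 1_S-\alpha\|_1\le2\sqrt{2C_1/n}\;\alpha\ln(e/\alpha).\tag{5}$$

If $L>\sqrt n$, then (5) still holds, because its left side is at most $2\alpha$.

**General densities.** Let $\alpha(\lambda)$ be the measure of $\{F>\lambda\}$. This is a probability density on $(0,\infty)$. Gibbs' inequality against the density $(1+\lambda)^{-2}$ gives

$$\int_0^\infty\alpha\ln\frac e\alpha\,d\lambda\le1+2\int_0^\infty\alpha\ln(1+\lambda)\,d\lambda\le1+2\int F\ln(1+F)\le3+2\,\mathrm{Ent}(F).$$

Write $F-1=\int_0^\infty(\mathbf 1_{\{F>\lambda\}}-\alpha(\lambda))\,d\lambda$ and integrate (5). The lemma follows with $C_0=6\sqrt{2C_1}$. ∎

### A.2 Total Variation Without Rounding

We now prove Theorem 4.2, beginning with unrounded positions and angles.

For $0\le s\le T$, define a hybrid process $\mathsf H_s$. In steps $t\le s$, it replaces the rotation by an independent uniform redraw of every position in $[0,\pi_t(x_{t,j}))$. Thus $\mathsf H_0$ is unrounded TabMeZO. In $\mathsf H_T$ each step reads fresh independent symbols, so its states and feedback are those of the original optimizer.

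The processes $\mathsf H_{t-1}$ and $\mathsf H_t$ agree through the packing move of step $t$. At that moment, put $r_j=u_j/\pi_t(x_{t,j})$, and let $F^{(t)}$ be the conditional density of $\boldsymbol r$ given $(\boldsymbol x_t,y_{1:t})$. The buckets have not yet been used, so $\boldsymbol a$ is independent of $(\boldsymbol x_t,y_{1:t},\boldsymbol r)$.

Given $(\boldsymbol a,\boldsymbol x_t,y_{1:t})$, the next move produces the density $A_{\boldsymbol a}F^{(t)}$ in $\mathsf H_{t-1}$ and the density $1$ in $\mathsf H_t$. Afterwards, both processes apply the same Markov kernel to $(\boldsymbol a,\boldsymbol x_t,y_{1:t},\boldsymbol r)$. This kernel does not involve the angles of step $t$. By Lemma 4.1, the output laws satisfy

$$\mathrm{TV}(\mathsf H_{t-1},\mathsf H_t)\le\frac{C_0(1+\Delta_t)}{2\sqrt n},\qquad\Delta_t:=\mathbb E\,\mathrm{Ent}(F^{(t)}).\tag{6}$$

It remains to bound $\sum_t\Delta_t$. Extend $\pi_t$ and $q$ to vectors by taking products, and let $\Pr$ refer to the original optimizer. Define

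$$D_t=\mathbb E\ln\frac{\Pr(\boldsymbol x_t\mid y_{1:t})}{\pi_t(\boldsymbol x_t)}.$$

The product $\pi_t$ is a probability law on vectors with the prescribed origins. Hence $D_t\ge0$. Also $D_0=0$.

The feedback depends on the positions only through their cells. Given $(\boldsymbol x_{t-1},\boldsymbol z_t,y_{1:t})$, the vector $\boldsymbol r$ is therefore uniform on a box of volume $\pi_{t-1}(\boldsymbol x_{t-1})q(\boldsymbol z_t)/\pi_t(\boldsymbol x_t)$. For fixed $(\boldsymbol x_t,y_{1:t})$, different pairs $(\boldsymbol x_{t-1},\boldsymbol z_t)$ give disjoint boxes. On each box, $F^{(t)}$ equals $\Pr(\boldsymbol x_{t-1},\boldsymbol z_t\mid\boldsymbol x_t,y_{1:t})$ divided by the volume.

Since $\boldsymbol x_t$ is a function of $(\boldsymbol x_{t-1},\boldsymbol z_t,y_{1:t})$, we obtain

$$\Delta_t=\mathbb E\ln\frac{\Pr(\boldsymbol x_{t-1},\boldsymbol z_t\mid y_{1:t})}{\pi_{t-1}(\boldsymbol x_{t-1})q(\boldsymbol z_t)}-D_t=D_{t-1}-D_t+I(\boldsymbol x_{t-1},\boldsymbol z_t;\,y_t\mid y_{1:t-1}).$$

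The second equality uses the independence of $\boldsymbol z_t$ from $(\boldsymbol x_{t-1},y_{1:t-1})$. Each mutual information is at most $b$, so $\sum_t\Delta_t\le Tb$. Summing (6) gives

$$\mathrm{TV}(\mathsf H_0,\mathsf H_T)\le\frac{C_0Tb}{\sqrt n}.$$

This is at most $\varepsilon/2$ when $n$ is the least power of two above $(2C_0Tb/\varepsilon)^2$.

### A.3 Finite Precision

Put $\delta=2^{-P}$. Since $P\ge T\kappa$, all masses and packing offsets are represented exactly.

Fix a feedback sequence and the angles. Drive the rounded and unrounded constructions with these values and the same keys. The initial position error is at most $\delta$, and each rotation adds at most $2\delta$. The error thus stays below $3T\delta$ as long as both constructions choose the same cells and make the same wrap-around decisions.

A first disagreement requires an unrounded position within $3T\delta$ of one of at most $KQ$ critical points of that step. With the feedback fixed, the maps preserve length. Each unrounded position is therefore uniform on a set of total length one, and a disagreement occurs with probability at most $dT\cdot KQ\cdot6T\delta$.

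A union bound over all feedback sequences gives probability at most

$$6\cdot2^{Tb}dKQT^2\delta\le\varepsilon/2.$$

Outside this event, the two constructions have the same states and symbols for every feedback sequence. Their adaptive runs can then be coupled to agree. Together with Section A.2, this proves part 1.

### A.4 Lookup Cost

Fix an origin with $K'$ states and $d'$ coordinates. By the count leading to (2), it has at most $M'=nK'Q(T+1)$ entries.

Call a dyadic interval of keys *split* if an entry endpoint lies in its interior. Index the dyadic intervals of depth $k_0=\lceil\log_2M'\rceil$ by an array, and recursively give each split interval its two children. There are at most $M'$ split intervals at each depth. There are none at depth $\log_2n+P$, which is at most $k_0+P$. This structure takes $O(M'P)$ space and construction time.

A lookup reads $k_0$ key bits at once, then one more bit for each split interval it meets. The split intervals depend on the keys through the feedback, so we use a bound valid for every choice of them.

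Let $N_I$ count the keys in an interval $I$ of depth $k$. By Cauchy–Schwarz,

$$\sum_{I\text{ split}}N_I\le M'+\sum_{I\text{ split}}(N_I-1)_+\le M'+\Big(M'\sum_IN_I(N_I-1)\Big)^{1/2}.$$

The keys are independent and uniform, so the right side has expectation at most $M'+d'\sqrt{M'2^{-k}}$. Summing over $k_0\le k<k_0+P$ bounds the expected number of additional bits by $M'P+4d'$.

Summing over origins gives the stated number of key bits and $O(d+MP)$ lookup time. Updating the table takes $O(M)$ arithmetic operations on $O(P)$-bit numbers, which cost $O(MP^2)$. This proves parts 2 and 3. ∎

## B Detailed Analysis in Real Arithmetic

*Proof of Theorem 4.4.* Put $R=\sqrt{2\ln(8dT/\varepsilon)}$ and condition every Gaussian entry to lie in $[-R,R]$. This changes the law by at most $\varepsilon/4$. The entries remain independent and symmetric.

**Discretization.** Let $\xi=w-w_0$ be a coordinate's displacement. Define a finite-state optimizer by rounding $z$, and each new value of $m$, $v$ and $\xi$, toward zero to a multiple of $\delta$. Both the real and the rounded version satisfy

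$$|m|\le\Lambda R,\qquad0\le v\le\Lambda^2R^2,\qquad|\xi|\le T\Lambda^{5/2}R.$$

The rounded version has one origin and $KQ\le(N/\delta)^{O(1)}$. Its feedback has $b=O(\log\Lambda)$ bits.

Fix a feedback sequence and drive both versions with it. Since $\beta_1,\beta_2\le1$, their values of $m$ differ by at most $T(\Lambda+1)\delta$. Their values of $v$ differ by at most $T(2\Lambda^2R+1)\delta$. The map $(m,v)\mapsto\eta m/\sqrt{v+\epsilon_0}$ is $N^{O(1)}$-Lipschitz on the range above. Hence the displacements differ by at most $\delta N^{O(1)}$ in every coordinate.

**Loss errors.** There are $2T+1$ evaluation points, counting the final one. Write any one of them as $\boldsymbol w_0+\boldsymbol s$ in the real version and $\boldsymbol w_0+\boldsymbol s+\boldsymbol e$ in the rounded version.

With the feedback fixed, $s_j$ and $e_j$ are odd functions of the perturbations of coordinate $j$. Each of $\boldsymbol s$ and $\boldsymbol e$ therefore has independent symmetric coordinates. These are bounded by $S$ and $\delta S$ respectively, for some $S=N^{O(1)}$.

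Let $\boldsymbol g=\nabla\mathcal L(\boldsymbol w_0)$ for the relevant batch, and write $\|\boldsymbol u\|_H^2=\boldsymbol u^\top H\boldsymbol u$. The Hessian bound implies $|\boldsymbol u^\top\nabla^2\mathcal L\,\boldsymbol u'|\le\|\boldsymbol u\|_H\|\boldsymbol u'\|_H$. Integrating twice gives

$$|\mathcal L(\boldsymbol w_0+\boldsymbol s+\boldsymbol e)-\mathcal L(\boldsymbol w_0+\boldsymbol s)|\le|\langle\boldsymbol g,\boldsymbol e\rangle|+\|\boldsymbol e\|_H\big(\|\boldsymbol s\|_H+\|\boldsymbol e\|_H\big).\tag{7}$$

By Hoeffding's lemma, $\langle\boldsymbol u,\boldsymbol s\rangle$ is sub-Gaussian with variance proxy $S^2$ for each unit vector $\boldsymbol u$. Thus $\mathbb E\exp(\langle\boldsymbol u,\boldsymbol s\rangle^2/4S^2)\le\sqrt2$, and likewise for $\boldsymbol e$. Apply convexity over the eigenvectors of $H$, followed by Markov's inequality. Each of

$$\frac{\langle\boldsymbol g,\boldsymbol e\rangle^2}{\Lambda^2\delta^2S^2},\qquad\frac{\|\boldsymbol e\|_H^2}{\Lambda\delta^2S^2},\qquad\frac{\|\boldsymbol s\|_H^2}{\Lambda S^2}$$

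exceeds $4\lambda$ with probability at most $\sqrt2e^{-\lambda}$.

Take $\lambda=Tb+\ln(60T/\varepsilon)$, and apply a union bound over the three quantities, the evaluation points and all feedback sequences. With probability at least $1-\varepsilon/4$, every error (7) is at most $\delta N^{O(1)}$.

**Coupling.** Now run both versions adaptively. Round a clipped value $p$ to $\lfloor\Lambda p+U_t\rfloor/\Lambda$, using the same fresh uniform $U_t$ in both. Inputs $p$ and $p'$ give different outputs with probability at most $\Lambda|p-p'|$.

On the event above, the feedback sequences therefore differ with probability at most $\delta N^{O(1)}$. Choose $\delta=N^{-C}$, with $C$ a sufficiently large absolute constant. Then this probability is at most $\varepsilon/8$, and the final loss error is at most $\varepsilon$.

Next, approximate the symbol law within $\varepsilon/(8dT)$ in total variation by a dyadic law with $\kappa=O(\log(QdT/\varepsilon))$, dropping symbols of probability zero. This changes the law of the run by at most $\varepsilon/8$.

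Finally, apply Theorem 4.2 with accuracy $\varepsilon/4$ and glue the couplings. The failure probabilities sum to at most $\varepsilon$. Both $M$ and $P$ are $N^{O(1)}$. ∎

## C Detailed Lower Bound Analysis

The proof uses the Gaussian method of mixtures, as in Abbasi-Yadkori et al. (2011).

*Proof of Theorem 4.6.* Number the words used for perturbations in order of first use, and pad the list to $R_1,\dots,R_{kT}$ with independent dummy words. The numbering through step $t$ depends only on $p_{1:t-1}$. We may therefore regard $z_t$ as an element of the fixed space $L^2(R_1,\dots,R_{kT})$ that depends only on $p_{1:t-1}$.

For each $\boldsymbol p$, the $z_t$ are orthonormal, so $\|m\|^2=\sum_tc_t^2$. Words outside the list are independent of those in it. Since conditional expectation is the best mean-square estimator,

$$\mathbb E[(\hat m-m)^2\mid\boldsymbol p]\ge\sum_tc_t^2-\max_{|J|=k}\|S_J\|^2,\qquad S_J:=\mathbb E[m\mid R_J].\tag{8}$$

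Here and below, conditional expectations are taken with $\boldsymbol p$ fixed.

Fix $J$ and put $u_t=c_t\,\mathbb E[z_t\mid R_J]$, a vector in the finite-dimensional space $L^2(R_J)$. Then $S_J=\sum_tp_tu_t$. Let $\Sigma=\sum_tu_tu_t^\top$. Bessel's inequality gives $\Sigma\preceq I$.

We also need its trace. By the entropy variational inequality and $\mathbb Ee^{\lambda z_t}\le e^{\lambda^2}$, any law at relative entropy $D$ from that of $z_t$ has squared mean at most $4D$. Using the independence of the $z_t$,

$$\operatorname{tr}\Sigma\le4\sum_tI(z_t;R_J)\le4\,I(z_{1:T};R_J)\le4k\omega.$$

The vector $u_t$ depends only on $p_{1:t-1}$, and $\cosh x\le e^{x^2/2}$. Hence, for every fixed $g\in L^2(R_J)$,

$$\mathbb E_{\boldsymbol p}\exp\big(\langle g,S_J\rangle-\tfrac12\langle g,\Sigma g\rangle\big)\le1.$$

Integrating over a standard Gaussian $g$ gives

$$\mathbb E_{\boldsymbol p}\Big[\det(I+\Sigma)^{-1/2}\exp\big(\tfrac12\langle S_J,(I+\Sigma)^{-1}S_J\rangle\big)\Big]\le1.$$

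Since $\Sigma\preceq I$ and $\det(I+\Sigma)\le e^{\operatorname{tr}\Sigma}$, we get $\mathbb E_{\boldsymbol p}e^{\|S_J\|^2/4}\le e^{2k\omega}$.

There are $\binom{kT}{k}\le(eT)^k$ sets $J$. By Jensen's inequality,

$$\mathbb E_{\boldsymbol p}\max_J\|S_J\|^2\le4\ln\sum_J\mathbb E_{\boldsymbol p}e^{\|S_J\|^2/4}\le4k\big(2\omega+\ln(eT)\big).$$

Substituting into (8) completes the proof. ∎
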